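# A One-Dimensional Convergence Proof for Decomposable Submodular Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposable submodular functions are sums of concave functions of nonnegative modular functions. The SLG algorithm of Stobbe and Krause minimizes them to accuracy $\varepsilon$ in $O(D/\varepsilon)$ iterations, where $D$ is the total weight of the potentials. That guarantee is derived from Nesterov's theory of smoothing and acceleration. We give a short, self-contained proof with the same constants as that theory. Because SLG works on a cube, acceleration reduces to one inequality between two clipped real numbers, which we integrate. No estimate sequence, Bregman divergence or regret bound is needed. We also make two features of the original statement explicit: its constant contains a factor $\sqrt n$, and its smoothing parameter presumes normalized potentials. Examples show that neither qualification can be dropped.

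## 1 Introduction

Submodular minimization is solvable in polynomial time, but general algorithms are slow on large instances. Stobbe and Krause [8] identified a broad class of functions for which a gradient method is practical. Their *Smoothed Lovász Gradient* (SLG) algorithm smooths the Lovász extension and applies an accelerated scheme of Nesterov [6]. Their main theorem says that $O(D/\varepsilon)$ iterations give an $\varepsilon$-optimal solution, and for its proof they refer to [6].

Analyses of accelerated methods are written for arbitrary convex sets, where a projection must be handled as the solution of an optimization problem. On the unit cube, a projection just clips each coordinate to $[0,1]$. In this paper, we use this to prove the theorem one coordinate at a time.

Each iteration of SLG takes a short clipped step and a long clipped step. The short step moves at least as far as the long one does after the long one is scaled by its weight. Integrating this comparison bounds the change in the weighted objective by an area under the graph of the clipping function. The areas from successive iterations fit end to end, and what remains is a triangle of area at most $1/8$ per coordinate.

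The proof consists of Sections 4.1 and 4.2 and two calculations of a few lines each (Appendices A and B). The later sections are complements.

## 2 Background on the Lovász Extension and Accelerated Methods

Let $E=\{1,\dots,n\}$, and let $f:2^E\to\mathbb R$ satisfy $f(\emptyset)=0$ and have minimum value $f^*$. We write $\boldsymbol e_A$ for the indicator vector of $A$ and $\boldsymbol x[k]$ for the $k$th coordinate of $\boldsymbol x$. Norms are Euclidean. If $\boldsymbol x[\sigma(1)]\ge\dots\ge\boldsymbol x[\sigma(n)]$ and $S_k=\{\sigma(1),\dots,\sigma(k)\}$, the *Lovász extension* [5] is

$$\tilde f(\boldsymbol x)=\sum_{k=1}^n \boldsymbol x[\sigma(k)]\,\big(f(S_k)-f(S_{k-1})\big).$$

It satisfies $\tilde f(\boldsymbol e_A)=f(A)$. For $\boldsymbol x\in[0,1]^n$, summation by parts shows that $\tilde f(\boldsymbol x)$ is a convex combination of $f(S_0),\dots,f(S_n)$. So the minimum of $\tilde f$ on the cube is $f^*$. We call a point $\boldsymbol x$ of the cube *$\varepsilon$-optimal* if $\tilde f(\boldsymbol x)\le f^*+\varepsilon$. The best of its sets $S_k$ is then $\varepsilon$-optimal for $f$.

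The closest earlier work is Nesterov's [6]. He shows that the smoothed objective is differentiable with a Lipschitz gradient, which yields a quadratic upper bound. He then maintains an estimate sequence, a regularized sum of linear models. His induction plays the strong convexity of that sum against the minimizing property of the gradient step. Tseng [9] streamlines this argument, and Diakonikolas and Orecchia [3] recast it using duality gaps and convex conjugates. Short analyses of closely related recursions use linear coupling [1], potential functions [2] or no-regret games [10]. With constraints, these too rest on a strong convexity or three-point inequality for the long step.

The proof below needs no such inequality, and it never treats either step on the cube as a minimizer. It uses only that clipping is monotone and does not increase distances. It also never differentiates the objective. The price is that it is specific to boxes.

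Several ingredients are borrowed. Lemma 1 is a standard property of quadratic smoothing. The weighted average in Equation (5), taken at the end of the step, is Nesterov's comparison point, and the quantity that telescopes is essentially his. Following accumulated gradients along a continuous path is an idea of Sorin [7] and of Kwon and Mertikopoulos [4], also used in [3]. What I have not found elsewhere is the treatment of both steps as areas, which lets the pointwise comparison (5) replace the usual quadratic estimates.

## 3 The Decomposable Minimization Problem

The theorem of [8] concerns weighted sums of *threshold potentials*,

$$f(A)=\boldsymbol c\cdot\boldsymbol e_A+\sum_j d_j\min(b_j,\boldsymbol w_j\cdot\boldsymbol e_A),\qquad D=\sum_j d_j,$$

where $b_j,d_j>0$ and $\boldsymbol 0\le\boldsymbol w_j\le\boldsymbol 1$. We may assume $b_j\le\boldsymbol w_j\cdot\boldsymbol 1$, since lowering $b_j$ to that value does not change $f$. Then

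$$\tilde f(\boldsymbol x)=\boldsymbol c\cdot\boldsymbol x+\sum_j d_j\max_{\boldsymbol v\in\mathcal D_j}\boldsymbol v\cdot\boldsymbol x,\qquad \mathcal D_j=\{\boldsymbol v:\boldsymbol 0\le\boldsymbol v\le\boldsymbol w_j,\ \boldsymbol v\cdot\boldsymbol 1=b_j\}.\tag{1}$$

Indeed, the maximum is attained by filling the coordinates of $\boldsymbol v$ in the order $\sigma$ until their total is $b_j$. Coordinate $\sigma(k)$ then receives the increment of the $j$th potential from $S_{k-1}$ to $S_k$.

Fix $\kappa\ge1$ such that $\|\boldsymbol v\|^2\le\kappa$ on every $\mathcal D_j$. Since $\|\boldsymbol v\|^2\le\boldsymbol v\cdot\boldsymbol 1=b_j$, we can always take $\kappa=\max(1,\max_j b_j)\le n$.

**Examples.** Pairwise potentials and set cover functions have $b_j=1$, so we may take $\kappa=1$. The bound $\mu/2$ on the smoothing error of a potential, used in [8], amounts to assuming $\kappa=1$. We treat every $\kappa$.

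## 4 Convergence of SLG for Threshold Potentials

We first bound the smoothed extension from both sides. We then analyze an iteration in a single coordinate and sum. Finally, we read off a certificate of optimality.

### 4.1 Two Bounds on the Smoothed Extension

For $\mu>0$, the smoothed extension is

$$\tilde f^\mu(\boldsymbol x)=\boldsymbol c\cdot\boldsymbol x+\sum_j d_j\max_{\boldsymbol v\in\mathcal D_j}\Big(\boldsymbol v\cdot\boldsymbol x-\frac\mu2\|\boldsymbol v\|^2\Big).$$

The $j$th maximum is attained at the point $\boldsymbol v_j(\boldsymbol x)$ of $\mathcal D_j$ nearest to $\boldsymbol x/\mu$. Put

$$\boldsymbol G(\boldsymbol x)=\boldsymbol c+\sum_j d_j\boldsymbol v_j(\boldsymbol x),\qquad r(\boldsymbol x)=\frac\mu2\sum_j d_j\|\boldsymbol v_j(\boldsymbol x)\|^2\ge0,\qquad L=\frac D\mu .$$

The vector $\boldsymbol G(\boldsymbol x)$ is the one that [8] computes as $\nabla\tilde f^\mu(\boldsymbol x)$. Comparing with (1) term by term gives, for all $\boldsymbol x$ and $\boldsymbol u$,

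$$\boldsymbol G(\boldsymbol x)\cdot\boldsymbol u\ \le\ \tilde f(\boldsymbol u)\ \le\ \tilde f^\mu(\boldsymbol u)+\frac{\mu\kappa D}2.\tag{2}$$

We need one more fact, which comes from completing a square (Appendix A).

**Lemma 1** *For all $\boldsymbol x,\boldsymbol u\in\mathbb R^n$,*

$$\boldsymbol G(\boldsymbol x)\cdot\boldsymbol u\ \le\ \tilde f^\mu(\boldsymbol u)+r(\boldsymbol x)\ \le\ \boldsymbol G(\boldsymbol x)\cdot\boldsymbol u+\frac L2\|\boldsymbol u-\boldsymbol x\|^2 .$$

### 4.2 The SLG Algorithm, One Coordinate at a Time

Let $P(s)=\min(\max(s,0),1)$ be the clipping function, applied to vectors coordinatewise.

---

**Algorithm 1:** SLG [8]

**Input:** Accuracy $\varepsilon$; function $f$ as in Section 3.

Set $\mu=\varepsilon/(2D)$, $L=D/\mu$ and $\boldsymbol y_0=\boldsymbol p_0=\frac12\boldsymbol 1$. For $t=1,2,\dots$:

1. $\boldsymbol x_t=\big((t-1)\boldsymbol y_{t-1}+2P(\boldsymbol p_{t-1})\big)/(t+1)$ and $\boldsymbol g_t=\boldsymbol G(\boldsymbol x_t)/L$.
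2. $\boldsymbol y_t=P(\boldsymbol x_t-\boldsymbol g_t)$ and $\boldsymbol p_t=\boldsymbol p_{t-1}-\frac t2\boldsymbol g_t$.
3. Stop if $\mathrm{gap}_t=\max_{\boldsymbol u\in[0,1]^n}\boldsymbol G(\boldsymbol y_t)\cdot(\boldsymbol y_t-\boldsymbol u)\le\varepsilon/2$.

**Output:** The current iterate $\boldsymbol y_t$.

---

We count iterations from 1, and $P(\boldsymbol p_t)$ is the sequence called $\boldsymbol z$ in [8]. As in [6], the step to $\boldsymbol y_t$ starts from the point where $\boldsymbol g_t$ was evaluated. The index printed in [8] is off by one there.

Put $a_t=t/2$ and $W_t=t(t+1)/4$. The points $\boldsymbol x_t,\boldsymbol y_t$ lie in the cube, and

$$W_t=W_{t-1}+a_t,\qquad a_t^2\le W_t,\qquad W_t\boldsymbol x_t=W_{t-1}\boldsymbol y_{t-1}+a_tP(\boldsymbol p_{t-1}).\tag{3}$$

At a clipped step, each coordinate of the upper bound in Lemma 1 is a signed area, made of a rectangle and a triangle (Appendix B).

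**Lemma 2** *If $x\in[0,1]$, $g\in\mathbb R$ and $y=P(x-g)$, then*

$$gy+\tfrac12(y-x)^2=\int_0^g P(x-s)\,ds.\tag{4}$$

**Comparing the two steps.** Fix a coordinate, and write $x_t,y_t,p_t,g_t$ for the entries in it. We claim that

$$P(x_t-s)\ \le\ \frac{W_{t-1}y_{t-1}+a_tP(p_{t-1}-a_ts)}{W_t}\qquad\text{for }s\ge0,\tag{5}$$

and that the reverse holds for $s\le0$. By (3), the right side lies in $[0,1]$. Since $P$ does not increase distances, it also lies within $a_t^2|s|/W_t\le|s|$ of $x_t$. Among all numbers with these two properties, $P(x_t-s)$ is the smallest when $s\ge0$ and the largest when $s\le0$. This proves the claim.

Multiply (5) by $W_t$ and integrate from $0$ to $g_t$. If $g_t<0$, the inequality and the orientation both reverse. In either case, Lemma 2 and $p_t=p_{t-1}-a_tg_t$ give

$$W_t\Big(g_ty_t+\tfrac12(y_t-x_t)^2\Big)\ \le\ W_{t-1}\,g_ty_{t-1}+\int_{p_t}^{p_{t-1}}P(s)\,ds .$$

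**Adding the areas.** Sum over the coordinates and multiply by $L$. Apply Lemma 1 at $\boldsymbol x=\boldsymbol x_t$, using its upper bound on the left and its lower bound on the right:

$$W_t\big(\tilde f^\mu(\boldsymbol y_t)+r(\boldsymbol x_t)\big)\ \le\ W_{t-1}\big(\tilde f^\mu(\boldsymbol y_{t-1})+r(\boldsymbol x_t)\big)+L\sum_k\int_{\boldsymbol p_t[k]}^{\boldsymbol p_{t-1}[k]}P(s)\,ds .$$

We may delete $r(\boldsymbol x_t)$ from both sides, because $r\ge0$ and $W_t\ge W_{t-1}$. When we sum over $t=1,\dots,T$, the intervals of integration join. Since $W_0=0$,

$$W_T\,\tilde f^\mu(\boldsymbol y_T)\ \le\ L\sum_k\int_{\boldsymbol p_T[k]}^{1/2}P(s)\,ds.\tag{6}$$

Let $u\in[0,1]$. The function $P(s)-u$ is nonpositive for $s\le u$ and nonnegative for $s\ge u$. So $\int_p^{1/2}(P(s)-u)\,ds$ is largest at $p=u$, where it equals the triangle area $\frac12(\frac12-u)^2\le\frac18$. Hence for every $\boldsymbol u\in[0,1]^n$, (6) and (2) give

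$$W_T\,\tilde f^\mu(\boldsymbol y_T)-\frac{Ln}8\ \le\ L(\boldsymbol p_0-\boldsymbol p_T)\cdot\boldsymbol u\ =\ \sum_{t=1}^T a_t\,\boldsymbol G(\boldsymbol x_t)\cdot\boldsymbol u\ \le\ W_T\,\tilde f(\boldsymbol u).\tag{7}$$

Take $\boldsymbol u$ to be a minimizer of $\tilde f$. Then (7) says that $\tilde f^\mu(\boldsymbol y_T)\le f^*+Ln/(8W_T)$. If the algorithm stops at iteration $t$, then also

$$\tilde f^\mu(\boldsymbol y_t)\le\boldsymbol G(\boldsymbol y_t)\cdot\boldsymbol y_t\le\boldsymbol G(\boldsymbol y_t)\cdot\boldsymbol u+\varepsilon/2\le f^*+\varepsilon/2 .$$

By (2), replacing $\tilde f^\mu$ with $\tilde f$ costs at most $\kappa\varepsilon/4$. Substituting $L=2D^2/\varepsilon$, we have proved the main theorem of [8] in explicit form.

**Theorem 1** *Every iterate of* SLG *with input accuracy $\varepsilon$ satisfies*

$$\tilde f(\boldsymbol y_T)-f^*\ \le\ \frac{\kappa\varepsilon}4+\frac{nD^2}{\varepsilon\,T(T+1)}\qquad(T\ge1),\tag{8}$$

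*and an iterate at which it stops has error at most $\kappa\varepsilon/4+\varepsilon/2$. In particular:*

- *If $\kappa=1$, then* SLG *provides an $\varepsilon$-optimal solution within $\lceil\sqrt{2n}\,D/\varepsilon\rceil$ iterations.*
- *For any $\kappa$,* SLG *with input accuracy $\varepsilon/\kappa$ provides an $\varepsilon$-optimal solution within $\lceil\sqrt{2\kappa n}\,D/\varepsilon\rceil$ iterations.*

Since we can take $\kappa\le n$, both counts are $O(D/\varepsilon)$ with a constant depending only on $n$. The bound (8) is the same one that the results of [6] give for this algorithm.

### 4.3 Stopping with a Certificate of Optimality

Like the argument in [8], Theorem 1 bounds the time until the iterates are $\varepsilon$-optimal. It does not assert that the test in step 3 has succeeded by then. However, (7) supplies a test that has, namely the averaged-gradient certificate of [6]. Let

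$$\lambda_T=\frac L{W_T}\sum_k\min\big(0,\tfrac12-\boldsymbol p_T[k]\big).$$

Minimizing each member of (7) over the cube gives

$$\tilde f^\mu(\boldsymbol y_T)-\frac{Ln}{8W_T}\ \le\ \lambda_T\ \le\ f^* .$$

So the computable number $\tilde f(\boldsymbol y_T)-\lambda_T$ is at least the true error and at most the right side of (8).

## 5 General Concave Potentials

Stobbe and Krause extend SLG to potentials $\phi_j(\boldsymbol w_j\cdot\boldsymbol e_A)$ by writing a concave $\phi\in C^2([0,M])$ as a mixture of thresholds:

$$\phi(s)=\phi(0)+\phi'(M)s+\int_0^M\min(b,s)\,\big(-\phi''(b)\big)\,db .$$

The two sides agree at $s=0$ and have the same derivative, which proves the formula. We discard the constant and absorb the linear term into $\boldsymbol c$. Sums with weights $d_j$ then become integrals against the nonnegative densities $-\phi_j''$, of total mass

$$D=\sum_j\big(\phi_j'(0)-\phi_j'(\boldsymbol w_j\cdot\boldsymbol 1)\big).$$

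Equation (2) and Lemma 1 are proved one threshold at a time, so they survive integration. Section 4.2 uses nothing else about $f$ except $r\ge0$. Theorem 1 therefore holds unchanged.

## 6 Examples

Two instances show that the factors $\kappa$ and $\sqrt n$ come from the algorithm and not from the proof. Each has a single potential with $\boldsymbol w=\boldsymbol 1$ and $d=D=1$. We run SLG with input accuracy $\varepsilon\le1$, so that $\mu=1/L=\varepsilon/2$.

**Large thresholds.** Let $n$ be even and $b=n/2$. Let $\boldsymbol h$ have $n/2$ entries $+1$ and $n/2$ entries $-1$, and put $\boldsymbol c=-\frac12\boldsymbol 1-\frac14\boldsymbol h$. Since $-\boldsymbol c\in\mathcal D$, Equation (1) gives $f^*=0$.

Projecting onto the hyperplane $\boldsymbol v\cdot\boldsymbol 1=n/2$ shows that $\boldsymbol v(\boldsymbol x_1)=\frac12\boldsymbol 1$. Hence $\boldsymbol y_1=\frac12\boldsymbol 1+\frac\mu4\boldsymbol h$, and the same projection gives $\boldsymbol v(\boldsymbol y_1)=-\boldsymbol c$. So $\boldsymbol G(\boldsymbol y_1)=\boldsymbol 0$, and SLG stops at once with

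$$\tilde f(\boldsymbol y_1)=\frac\mu4\Big(\frac n2-\frac n4\Big)=\frac{n\varepsilon}{32}.$$

For $n>32$ this point is not $\varepsilon$-optimal. Thus, for large thresholds, the statement in [8] needs the input accuracy to be rescaled, as in Theorem 1.

**Many variables.** Let $b=1$, so that $\kappa=1$, and let $\boldsymbol c=\frac{4\varepsilon-1}n\boldsymbol 1$. Then $\boldsymbol G(s\boldsymbol 1)=\frac{4\varepsilon}n\boldsymbol 1$ and $\tilde f(s\boldsymbol 1)=4\varepsilon s$, and $f^*=0$ by (2).

All iterates are multiples of $\boldsymbol 1$, and $\boldsymbol g_t=\delta\boldsymbol 1$ with $\delta=2\varepsilon^2/n$. By induction, the entries of $\boldsymbol y_t$ and $\boldsymbol p_t$ are at least $\frac12-\delta t^2$. So $\tilde f(\boldsymbol y_t)>\varepsilon$ whenever $t<\sqrt{n/8}\,D/\varepsilon$. The first count in Theorem 1 is therefore tight up to a factor of 4 and rounding.

## 7 Conclusion

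The guarantee for SLG follows from completing one square and integrating one comparison of clipped numbers. The rate comes from the inequality $a_t^2\le W_t$, which keeps the weighted long step within reach of the short one while $W_t$ grows quadratically. The argument loses nothing against the general theory, and it also yields a certificate of optimality.

## A Proof of Lemma 1

For the lower bound, substitute $\boldsymbol v_j(\boldsymbol x)$ into the $j$th maximum defining $\tilde f^\mu(\boldsymbol u)$.

For the upper bound, let $\boldsymbol v=\boldsymbol v_j(\boldsymbol x)$ and $\boldsymbol\Delta=\boldsymbol v_j(\boldsymbol u)-\boldsymbol v$. Since $\boldsymbol v$ is the point of the convex set $\mathcal D_j$ nearest to $\boldsymbol x/\mu$, we have $(\boldsymbol x-\mu\boldsymbol v)\cdot\boldsymbol\Delta\le0$. So the substitution lowers the $j$th maximum by

$$(\boldsymbol u-\mu\boldsymbol v)\cdot\boldsymbol\Delta-\frac\mu2\|\boldsymbol\Delta\|^2\ \le\ (\boldsymbol u-\boldsymbol x)\cdot\boldsymbol\Delta-\frac\mu2\|\boldsymbol\Delta\|^2\ \le\ \frac1{2\mu}\|\boldsymbol u-\boldsymbol x\|^2 .$$

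Multiply by $d_j$ and sum over $j$. ∎

## B Proof of Lemma 2

The number $h=x-y$ lies between $0$ and $g$. The function $P(x-s)-y$ equals $h-s$ for $s$ between $0$ and $h$, and it vanishes for $s$ between $h$ and $g$. Hence, for either sign of $g$,

$$\int_0^gP(x-s)\,ds=gy+\int_0^h(h-s)\,ds=gy+\tfrac12h^2 .\qquad ∎$$
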